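# THE PRICE OF UNOBSERVED LABELS IN CLASSIFICATION FROM A MIXTURE WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.2

ABSTRACT. We show that every classification rule designed for labelled data can be imitated from a sample of a mixture with varying concentrations, and we find the price of the imitation. Let $\Lambda$ be the sample size times the least eigenvalue of the Gram matrix of the concentrations. For an arbitrary rule trained on $n$ labelled observations, we construct a classifier from the mixture whose expected probability of error exceeds that of the rule by at most $Cn\Lambda^{-1}\log^5\Lambda$. Nothing is assumed about the rule, the components, or the dimension. For $n\gg\sqrt\Lambda$ the order $n/\Lambda$ cannot be improved. In particular, every rate $n^{-\alpha}$, $0<\alpha\le1$, of convergence to the Bayes error yields the rate $\Lambda^{-\alpha/(1+\alpha)}$ for the mixture, and this is sharp.

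*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62B15, 62C20.

*Key words and phrases.* Mixture with varying concentrations, label noise, oracle inequality, comparison of experiments.

## 1. INTRODUCTION

Most methods of classification require a learning sample in which the class of every individual is recorded. We ask how much of their accuracy can be kept when only the probabilities of the classes are recorded.

The model is the following. There are $M\ge2$ classes, and the characteristics of an individual from class $k$ have an unknown distribution $H_k$ on $\mathbf R^d$. One observes independent vectors $\xi_1,\dots,\xi_N$ with

$$\mathsf P\{\xi_j\in A\}=\sum_{k=1}^M w_j^kH_k(A),\tag{1}$$

where the probability vectors $w_j=(w_j^1,\dots,w_j^M)^\top$ are known. This is a mixture with varying concentrations [1].

Classifiers for this model have been obtained one method at a time. One takes a method for labelled data, replaces its empirical averages by averages with signed weights, and analyses it anew. Empirical Bayes classifiers are treated in this way in [2, 3]. Sugakova [4] treats classification by a linear index $\langle b,\xi\rangle$, with the aim of attaining the error of the best index. The literature on noisy labels likewise deals with particular methods, such as minimization of a corrected empirical risk [5, 6], nearest neighbours, and discriminant analysis [7]. Van Rooyen and Williamson [6] raise the general problem of comparing the minimax risks for clean and corrupted data. Their upper bounds concern rules of the empirical risk type.

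The closest general results known to us are the reductions of Hopkins, Kane, Lovett, and Mahajan [8] and of Ben-David, Bie, Kamath, and Lechner [9], which were developed for other kinds of corruption. They run a given rule on all labellings, or all subsets, of a small sample, and then select one of the outputs by validation. For model (1) this argument loses a term of order at least $\sqrt{n/N}$, so it needs $n/\varepsilon^2$ observations to imitate an $n$-sample rule within $\varepsilon$. Validation is faster if the class is a function of the characteristics [10], but not in general.

We prove that about $n/\varepsilon$ observations suffice for every rule and all distributions, and that this many are necessary in general. The results also cover concentrations whose Gram matrix degenerates as $N\to\infty$. The comparison is made for each distribution separately and has leading constant one. It therefore applies to any benchmark, including the Bayes error and the error of the best linear index.

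The proof passes through labelled samples with artificial label noise. The mean output of a rule trained on such a sample can be estimated without bias from the mixture, and the estimate improves as the noise grows. A good estimate allows us to reduce the variance of the rule. A rule with small variance can be adapted cheaply, by validation, to twice as much noise. We alternate these steps until the labels are pure noise, and each round costs about $n/\Lambda$.

Several ingredients are borrowed. The signed weights are those of [1]. Signed kernels are used to compare experiments in [11, 12], and the $L^2$ case of Lemma 3.2 is closely related to the "less noisy" order of channels [13, 12]. Lemma 3.5 is a form of complexity regularization [14]. The enumeration of labellings comes from [8], and the use of random subsets goes back to [15]. In the lower bound, the answer is encoded in the support of a distribution, as in [9].

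## 2. SETTING OF THE PROBLEM

A new individual belongs to class $k$ with a known probability $p_k>0$. Put $p_{\min}=\min_kp_k$ and $\mu=\sum_kp_kH_k$. Constants denoted by $C,c,C_1,\dots$ depend only on $M$ and $p_{\min}$, unless another dependence is indicated. We write $|\cdot|$ for the Euclidean norm and $\Delta$ for the simplex of probability vectors in $\mathbf R^M$.

A *classifier* is a measurable map $f:\mathbf R^d\to\Delta$, where $f_k(x)$ is the probability of assigning $x$ to class $k$. Its probability of error is

$$L(f)=1-\sum_{k=1}^Mp_k\int f_k\,dH_k .$$

This functional is affine, it makes sense for integrable $\mathbf R^M$-valued functions, and

$$|L(f)-L(f')|\le\int|f-f'|\,d\mu.\tag{2}$$

Let $L^*=\min_fL(f)$ be the Bayes error. For every classifier,

$$L(f)-L^*=\sum_k\int f_ke_k\,d\mu,\qquad e_k=\max_l\frac{p_l\,dH_l}{d\mu}-\frac{p_k\,dH_k}{d\mu}\ge0.\tag{3}$$

We next describe labelled data. Let $Z=\mathbf R^d\times\{1,\dots,M\}$. For $0\le\rho\le1$ put

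$$\pi_\rho(l,k)=(1-\rho)\chi\{l=k\}+\frac\rho M,\qquad P_\rho(dx,k)=\sum_lp_lH_l(dx)\,\pi_\rho(l,k),$$

where $\chi$ denotes an indicator. Thus $P_0$ is the law of a correctly labelled observation. The law $P_\rho$ arises when the label is redrawn uniformly with probability $\rho$.

A *rule of size $n$* is a measurable map $q:Z^n\times\mathbf R^d\to\Delta$. It produces the classifier $q(z,\cdot)$ from the labelled sample $z$. Put

$$\bar q_\rho(x)=\int q(z,x)\,P_\rho^n(dz),\qquad R_\rho(q)=L(\bar q_\rho)=\int L(q(z,\cdot))\,P_\rho^n(dz).$$

Then $R_0(q)$ is the expected error of the rule trained on correct labels. In $R_\rho(q)$ the noise affects only the training sample. Internal randomization of a rule can be averaged out without changing these quantities.

A *mixture classifier* $\hat g$ is a classifier constructed from the sample (1), the known $w_j$ and $p_k$, and possibly auxiliary randomization.

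For $B\subset\{1,\dots,N\}$ let $G_B=\sum_{j\in B}w_jw_j^\top$, and let $\lambda(B)$ be the least eigenvalue of $G_B$. The *effective sample size* is

$$\Lambda=\lambda(\{1,\dots,N\})=N\lambda_{\min}(\Gamma_N),\qquad \Gamma_N=\frac1N\sum_{j=1}^Nw_jw_j^\top.$$

It is of order $N$ when the weight coefficients are bounded, as is assumed in [4]. We do not need that assumption.

If $\lambda(B)\ge\lambda>0$, define the weights $a_j=G_B^{-1}w_j$, $j\in B$. They satisfy

$$\sum_{j\in B}a_j^lw_j^k=\chi\{l=k\},\qquad \sum_{j\in B}a_j^l=1,\qquad |a_j|\le\frac1\lambda,\qquad \sum_{j\in B}|a_j|^2=\operatorname{tr}G_B^{-1}\le\frac M\lambda.\tag{4}$$

The second equality follows by summing the first over $k$. Note also that the law of each $\xi_j$ is at most $\mu/p_{\min}$.

## 3. MAIN RESULTS

Assume that $\Lambda\ge3$.

**Theorem 3.1.** *For every $n\ge1$ and every rule $g$ of size $n$, there is a mixture classifier $\hat g$ such that, for all distributions $H_1,\dots,H_M$,*

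$$\mathsf EL(\hat g)\le R_0(g)+C\,\frac{n\log^5\Lambda}{\Lambda}.$$

The logarithms can be removed if the errors are measured from the Bayes error and a factor close to one is allowed.

**Theorem 3.2.** *For every $0<\varepsilon\le1$ and every rule $g$ of size $n$, there is a mixture classifier $\hat g$ such that, for all $H_1,\dots,H_M$,*

$$\mathsf EL(\hat g)-L^*\le(1+\varepsilon)\bigl(R_0(g)-L^*\bigr)+C_\varepsilon\Bigl(\frac n\Lambda+\frac1{\sqrt\Lambda}\Bigr).$$

The term $n/\Lambda$ is necessary, whatever factor is allowed. We prove this for all concentrations satisfying the condition

(i) $M=2$, $d=1$, $p_1=p_2=1/2$, and $1/4\le w_j^1\le3/4$ for all $j$.

**Theorem 3.3.** *There are rules $g_n$ of size $n$, $n\ge1$, with the following property. For every $A\ge1$ there is $c_A>0$ such that, if* (i) *holds and $\sqrt\Lambda/c_A\le n\le\Lambda$, then every mixture classifier $\hat g$ satisfies*

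$$\mathsf EL(\hat g)-L^*\ge A\bigl(R_0(g_n)-L^*\bigr)+c_A\frac n\Lambda$$

*for some distributions $H_1,H_2$ with bounded densities.*

**Corollary 3.1.** *Let $\mathcal H$ be any family of tuples $(H_1,\dots,H_M)$, let $L^\circ:\mathcal H\to[0,1]$ be any benchmark, and let $0<\alpha\le1$. Suppose that some rules $g_n$ of size $n$ satisfy*

$$\sup_{\mathcal H}\bigl(R_0(g_n)-L^\circ\bigr)\le Dn^{-\alpha},\qquad n\ge1.\tag{5}$$

*Then some mixture classifier satisfies*

$$\sup_{\mathcal H}\bigl(\mathsf EL(\hat g)-L^\circ\bigr)\le C_D\Bigl(\frac{\log^5\Lambda}\Lambda\Bigr)^{\alpha/(1+\alpha)}.$$

*If $L^\circ=L^*$, the logarithm can be omitted. Conversely, there is a family $\mathcal H_\alpha$ for which* (5) *holds with $L^\circ=L^*$ and some $D$, while under* (i)

$$\inf_{\hat g}\sup_{\mathcal H_\alpha}\bigl(\mathsf EL(\hat g)-L^*\bigr)\ge c\,\Lambda^{-\alpha/(1+\alpha)}.$$

One may take for $L^\circ$ the error of the best linear index, which is the benchmark of [4]. It equals $L^*$ when $d=1$, so the exponent is sharp for this benchmark too.

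The proofs rest on seven lemmas. We use two known inequalities.

**Theorem 3.4** (matrix Chernoff inequality [16]). *Let $A_j$ be independent positive semidefinite $M\times M$ matrices of norm at most $1$, and let $m=\lambda_{\min}(\sum\mathsf EA_j)$. Then*

$$\mathsf P\Bigl\{\lambda_{\min}\Bigl(\sum A_j\Bigr)\le m/2\Bigr\}\le Me^{-m/8}.$$

**Theorem 3.5** (Rosenthal inequality; see [17] for the constant). *There is an absolute constant $C_0\ge1$ such that, for independent random variables $Y_j$ and $s\ge2$,*

$$\Bigl\|\sum(Y_j-\mathsf EY_j)\Bigr\|_s\le C_0s\max\Bigl\{\Bigl(\sum\mathsf EY_j^2\Bigr)^{1/2},\Bigl(\sum\mathsf E|Y_j|^s\Bigr)^{1/s}\Bigr\}.$$

**Lemma 3.1.** *Let $S\ge1$ be an integer with $\lambda(B)\ge16S\log(2M)$. Then $B$ contains disjoint sets $B_1,\dots,B_S$, depending only on the concentrations, with $\lambda(B_i)\ge\lambda(B)/(4S)$.*

*Proof of Lemma 3.1.* Place the elements of $B$ independently and uniformly into $2S$ boxes. By Theorem 3.4 with $m=\lambda(B)/(2S)$, each box has the required property with probability at least $1/2$. Hence some placement has at least $S$ such boxes. $\square$

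The next lemma replaces one noisy labelled observation by a signed measure computed from a block of the mixture.

**Lemma 3.2.** *Let $r\ge2$ be even, let $0<\rho\le1$, and let $\lambda(B)\ge Cr^2/\rho$ with $C$ large enough. From the observations in $B$ one can construct a finitely supported signed measure $\nu$ on $Z$ such that $\nu(Z)=1$ and, for every bounded measurable $\varphi$,*

$$\mathsf E\int\varphi\,d\nu=\int\varphi\,dP_\rho,\qquad \mathsf E\Bigl|\int\varphi\,d\nu\Bigr|^s\le\int|\varphi|^s\,dP_\rho,\quad s\in\{2,r\}.\tag{6}$$

*Proof of Lemma 3.2.* Define $\nu$ by

$$\int\varphi\,d\nu=\sum_{j\in B}Y_j(\varphi),\qquad Y_j(\varphi)=\sum_{l,k}a_j^l\,p_l\,\pi_\rho(l,k)\,\varphi(\xi_j,k).$$

The first two relations in (4) give unbiasedness and $\nu(Z)=1$.

Put $\delta=M^2/(p_{\min}\rho\lambda(B))$, and choose $C$ so that $2eC_0r\sqrt\delta\le1/2$. We have

$$|Y_j(\varphi)|\le|a_j|\max_k|\varphi(\xi_j,k)|,\qquad P_\rho(dx,k)\ge\frac\rho M\,\mu(dx).$$

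Therefore (4) gives, for $i\ge2$,

$$\sum_j\mathsf E|Y_j(\varphi)|^i\le\frac{M}{\lambda(B)^{i-1}}\cdot\frac M{p_{\min}\rho}\int|\varphi|^i\,dP_\rho\le\delta^{i-1}\int|\varphi|^i\,dP_\rho .$$

Let $\int\psi\,dP_\rho=0$ and $U=\int\psi\,d\nu$. Then $\mathsf EU=0$, and Theorem 3.5 yields

$$\mathsf E|U|^i\le(C_0i\sqrt\delta)^i\int|\psi|^i\,dP_\rho,\qquad i\ge2.\tag{7}$$

This proves (6) for functions of mean zero. By homogeneity, it remains to consider $\varphi=1+\psi$.

Put $T(y)=(1+y)^s-1-sy$. Bernoulli's inequality applied to $(1+2y+y^2)^{s/2}$ gives $T(y)\ge y^2$ for all real $y$. For $y\ge2$ we have $T(y)\ge y^s$. For $y\le-2$ we have $T(y)\ge(1+y)^s\ge(y/2)^s$. Consequently,

$$|y|^i\le2^iT(y),\qquad y\in\mathbf R,\quad 2\le i\le s.$$

Together with (7) and $\binom si\le(es/i)^i$, this gives

$$\mathsf ET(U)\le\sum_{i=2}^s\binom si\mathsf E|U|^i\le\sum_{i=2}^s(2eC_0s\sqrt\delta)^i\int T(\psi)\,dP_\rho\le\int T(\psi)\,dP_\rho.$$

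Since $U$ and $\psi$ have mean zero, this is the inequality $\mathsf E(1+U)^s\le\int(1+\psi)^s\,dP_\rho$. $\square$

The constant in (6) is exactly one, so the bound survives passage to an $n$-fold product.

**Lemma 3.3.** *There are constants $C_1,C_2\ge1$ with the following property. Let $q$ be a rule of size $n$, let $r\ge2$ be even, let $K\ge1$ be an integer, let $0<\rho\le1$, and suppose that*

$$\lambda(B)\ge C_1nKr^2/\rho.\tag{8}$$

*From the observations in $B$ one can construct $t:\mathbf R^d\to\mathbf R^M$ with $\sum_kt_k=1$ such that, for all $x$ and $k$, with $m=\bar q_\rho(x)$,*

$$\mathsf Et_k(x)=m_k,\qquad\mathsf E(t_k(x)-m_k)^2\le m_k/K.\tag{9}$$

*If $K\le e^r$, then also*

$$\mathsf P\Bigl\{|t_k(x)-m_k|>\frac{m_k}4+\frac{C_2r^2}K\Bigr\}\le e^{-r}.\tag{10}$$

*Proof of Lemma 3.3.* For $C_1$ large enough, Lemma 3.1 provides $nK$ disjoint blocks to which Lemma 3.2 applies. Denote the resulting independent measures by $\nu_{h,i}$, $h\le K$, $i\le n$. Put

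$$t^{(h)}(x)=\int q(z,x)\,\nu_{h,1}(dz_1)\cdots\nu_{h,n}(dz_n),\qquad t=\frac1K\sum_{h=1}^Kt^{(h)}.$$

The coordinates of $t$ sum to one because all the measures have mass one. Apply (6) to one variable $z_i$ at a time, conditioning on the remaining measures. This gives $\mathsf Et_k^{(h)}(x)=m_k$ and

$$\mathsf E|t_k^{(h)}(x)|^s\le\int q_k(z,x)^s\,P_\rho^n(dz)\le m_k,\qquad s\in\{2,r\}.$$

Independence now gives (9). If $K\le e^r$, Theorem 3.5 gives

$$e\,\|t_k(x)-m_k\|_r\le e^2C_0r\Bigl(\sqrt{\frac{m_k}K}+\frac1K\Bigr)\le\frac{m_k}4+\frac{C_2r^2}K.$$

Relation (10) follows from Markov's inequality. $\square$

The estimate $t$ need not be a classifier, because its coordinates may be negative where $m_k$ is small. Truncating them would introduce too much bias at small noise levels. Instead, we use $t$ for the large coordinates and keep the original rule for the small ones. For a rule $q$ of size $n$ and a classifier $f$, put

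$$V_\rho(q,f)=\iint|q(z,x)-f(x)|^2\,\mu(dx)\,P_\rho^n(dz)\le2.$$

**Lemma 3.4.** *Let $q,r,K,\rho$ be as in Lemma 3.3, with $K\le e^r$. From the observations in two disjoint sets satisfying* (8), *one can construct a rule $q'$ of size $n$ and a classifier $f$ such that*

$$\mathsf ER_\rho(q')\le R_\rho(q)+Ce^{-r/2},\qquad\mathsf EV_\rho(q',f)\le Cr^2/K.$$

*Proof of Lemma 3.4.* Let $s$ and $t$ be the independent estimates given by Lemma 3.3 for the two sets. Put $u=8MC_2r^2/K$. We fix $x$ and omit it from the notation. Let $m=\bar q_\rho$ and $A=\{k:s_k\ge u\}$. Define

$$q_k^\circ(z)=\begin{cases}q_k(z)+\sum_{l\in A}\bigl(q_l(z)t_k-q_k(z)t_l\bigr),&k\in A,\\ q_k(z),&k\notin A.\end{cases}$$

Let $q'(z)$ and $f$ be the Euclidean projections of $q^\circ(z)$ and $t$ onto $\Delta$.

The correction is antisymmetric in $k$ and $l$, so $\sum_kq_k^\circ=1$. Given $s$, each of its terms has mean $m_lm_k-m_km_l=0$ with respect to $z$ and $t$. Hence

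$$\mathsf E\int q^\circ(z)\,P_\rho^n(dz)=m.\tag{11}$$

Write $q_*(z)=\sum_{l\notin A}q_l(z)$ and $t_*=\sum_{l\notin A}t_l$. Then

$$q_k^\circ=q_kt_*+(1-q_*)t_k,\qquad k\in A.\tag{12}$$

Let $\Omega$ be the event that both $|s_k-m_k|$ and $|t_k-m_k|$ are at most $m_k/4+u/(8M)$ for every $k$. By (10), $\mathsf P(\Omega^c)\le2Me^{-r}$.

On $\Omega$, each $k\in A$ satisfies $m_k\ge3u/4$, and hence $t_k\ge u/2$. Moreover, $t_l\ge-u/(8M)$ for all $l$, so $t_*\ge-u/8$. Since $1-q_*\ge q_k$ for $k\in A$, formula (12) gives

$$q_k^\circ\ge q_k(t_*+t_k)\ge0,\qquad k\in A.$$

Thus $q'(z)=q^\circ(z)$ for all $z$ on $\Omega$.

In all cases $|q'-q^\circ|\le|q-q^\circ|\le C|t|$, and $\mathsf E|t|^2\le2$ by (9). By (11) and the Cauchy–Schwarz inequality,

$$\Bigl|\mathsf E\int q'(z)\,P_\rho^n(dz)-m\Bigr|\le C\,\mathsf P(\Omega^c)^{1/2}\le Ce^{-r/2}.$$

The first assertion follows from (2).

The second assertion is trivial if $u>1$, so let $u\le1$. On $\Omega$ we have $|t_k|\le2$ for all $k$, while $m_l\le2u$ and $|t_l|\le3u$ for $l\notin A$. The difference $q_k^\circ-t_k$ equals $q_kt_*-q_*t_k$ for $k\in A$, and $q_k-t_k$ for $k\notin A$. Projection onto $\Delta$ does not increase distances, so on $\Omega$

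$$|q'-f|^2\le\sqrt2\,|q'-f|\le\sqrt2\,|q^\circ-t|\le C(q_*+u).$$

On the same event, $\int q_*\,dP_\rho^n=\sum_{l\notin A}m_l\le2Mu$. Therefore

$$\mathsf E\int|q'(z)-f|^2\,P_\rho^n(dz)\le Cu+4Me^{-r}\le Cr^2/K.$$

Integration over $x$ completes the proof. $\square$

We turn to validation.

**Lemma 3.5.** *Let $f$ and $f^1,\dots,f^J$ be fixed classifiers. Let $\pi_i>0$ with $\sum_i\pi_i\le1$, let $0<\eta\le1$, and let $\lambda(B)\ge\lambda>0$. From the observations in $B$ one can choose an index $\hat\imath$ such that*

$$\mathsf EL(f^{\hat\imath})\le\min_i\Bigl\{L(f^i)+\eta\int|f^i-f|^2\,d\mu+\frac{C\log(1/\pi_i)}{\eta\lambda}\Bigr\}.$$

*Proof of Lemma 3.5.* Put $v_i=\int|f^i-f|^2d\mu$ and $F_i=L(f^i)-L(f)+\eta v_i$. By (4), an unbiased estimator of $F_i$ is

$$\hat F_i=\sum_{j\in B}Y_{ij},\qquad Y_{ij}=\sum_ka_j^kp_k\bigl(f_k-f_k^i+\eta|f^i-f|^2\bigr)(\xi_j).$$

Here

$$|Y_{ij}|\le3|a_j|\,|f^i-f|(\xi_j)\le\frac5\lambda,\qquad\sum_j\mathsf EY_{ij}^2\le\frac{9Mv_i}{p_{\min}\lambda}.$$

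Let $\theta=\eta\lambda p_{\min}/(9M)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathsf Ee^{\theta(F_i-\hat F_i)}\le\exp\Bigl(\theta^2\sum_j\mathsf EY_{ij}^2\Bigr)\le e^{\theta\eta v_i}.$$

Hence the variable $W=\max_i\{\theta(F_i-\hat F_i-\eta v_i)+\log\pi_i\}$ satisfies $\mathsf Ee^W\le1$, and so $\mathsf EW\le0$.

Let $\hat\imath$ be the first minimizer of $\hat F_i+\theta^{-1}\log(1/\pi_i)$. For every $i$,

$$L(f^{\hat\imath})-L(f)=F_{\hat\imath}-\eta v_{\hat\imath}\le\hat F_{\hat\imath}+\frac{\log(1/\pi_{\hat\imath})+W}\theta\le\hat F_i+\frac{\log(1/\pi_i)+W}\theta.$$

Taking expectations proves the lemma. $\square$

**Lemma 3.6.** *Let $q$ be a rule of size $n$ and $f$ a classifier. Let $0\le\rho<\rho'\le1$, $0<\eta\le1$, and $\lambda(B)\ge\lambda>0$. From the observations in $B$ one can construct a rule $q^+$ of size $n$ such that*

$$\mathsf ER_{\rho'}(q^+)\le R_\rho(q)+\eta V_\rho(q,f)+\frac{Cn\rho'\log(eM/\rho')}{\eta\lambda}.$$

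*Proof of Lemma 3.6.* Put $\tau=(\rho'-\rho)/(1-\rho)$, so that $0<\tau\le\rho'$. Write a labelled sample as $(\mathbf x,y)$, where $y\in\{1,\dots,M\}^n$, and put

$$\pi(y,y')=\prod_{i=1}^n\pi_\tau(y_i,y_i').$$

This is a symmetric stochastic matrix. If $(\mathbf x,y)$ has law $P_\rho^n$ and $y'$ is drawn from $\pi(y,\cdot)$, then $(\mathbf x,y')$ has law $P_{\rho'}^n$.

For each input $(\mathbf x,y')$, apply Lemma 3.5 to the classifiers $q((\mathbf x,y),\cdot)$, indexed by all $y$, with weights $\pi(y,y')$. Let $q^+((\mathbf x,y'),\cdot)$ be the classifier chosen.

The bound of Lemma 3.5 holds for every $y$, so we may integrate it with respect to the joint law of $(\mathbf x,y,y')$ just described. Its first two terms give $R_\rho(q)+\eta V_\rho(q,f)$. The mean of $\log(1/\pi(y,y'))$ is $n$ times the entropy of a row of $\pi_\tau$. This entropy is at most

$$\tau\log(e/\tau)+\tau\log M\le\rho'\log(eM/\rho').\qquad\square$$

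The last lemma is needed only for Theorem 3.2.

**Lemma 3.7.** *Let $q$ be a rule of size $n$, let $\varepsilon,\rho\in(0,1]$, and let $\lambda(B)\ge Cn/(\varepsilon^2\rho)$ with $C$ large enough. From the observations in $B$ one can construct a classifier $\hat g$ such that*

$$\mathsf EL(\hat g)-L^*\le(1+\varepsilon)\bigl(R_\rho(q)-L^*\bigr).$$

*Proof of Lemma 3.7.* Take $t$ from Lemma 3.3 with $r=2$ and $K=\lceil4M/\varepsilon^2\rceil$. Put $\kappa=\varepsilon/(4M)$ and

$$\hat g_k=\frac{(t_k-\kappa)_+}{\sum_l(t_l-\kappa)_+}.$$

The denominator is at least $1-\varepsilon/4$. With $m=\bar q_\rho$, we have

$$(t_k-\kappa)_+\le m_k+(t_k-m_k-\kappa)_+\le m_k+\frac{(t_k-m_k)^2}{4\kappa}.$$

By (9), at every point

$$\mathsf E\hat g_k\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,m_k\le(1+\varepsilon)m_k.$$

The assertion follows from (3). $\square$

*Proof of Theorem 3.1.* We may assume that $n\log^5\Lambda/\Lambda\le c$ for a small constant $c$, since otherwise the assertion is trivial. In particular, $\Lambda$ is large.

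Let $r$ be the least even integer with $r\ge2\log\Lambda$. By Lemma 3.1, the sample contains $3r$ disjoint groups $B$ with $\lambda(B)\ge\lambda:=\Lambda/(12r)$. Put

$$\beta=C_1nr^2/\lambda,$$

so that $1/\Lambda\le\beta\le1$. Choose $J\ge1$ with $\beta\le2^{1-J}<2\beta$. Then $J\le r$. Define

$$\rho_\ell=2^{\ell-J},\qquad K_\ell=2^{\ell-1},\qquad \ell=1,\dots,J.$$

Every group satisfies (8) for each pair $(\rho_\ell,K_\ell)$. Furthermore,

$$K_\ell\le\Lambda\le e^r,\qquad\rho_\ell/K_\ell=\rho_1\le2\beta,\qquad\log(eM/\rho_\ell)\le Cr.$$

We construct random rules $q^1,\dots,q^J$ of size $n$. Each application of a lemma uses new groups and is made conditionally on the groups used before. In all, $3J-1$ groups are needed.

To begin, apply Lemma 3.6 to $g$ with $\rho=0$, $\rho'=\eta=\rho_1$, and any constant classifier $f$. The resulting rule $q^1$ satisfies

$$\mathsf ER_{\rho_1}(q^1)\le R_0(g)+2\rho_1+Cnr/\lambda\le R_0(g)+C\beta.\tag{13}$$

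Suppose that $q^\ell$ has been constructed, where $\ell<J$. Lemma 3.4 with $(\rho_\ell,K_\ell)$ gives a pair $(q',f)$. Apply Lemma 3.6 to this pair with $\rho=\rho_\ell$, $\rho'=2\rho_\ell$, and $\eta=\rho_\ell/r$, and call the result $q^{\ell+1}$. The two lemmas give

$$\mathsf ER_{\rho_{\ell+1}}(q^{\ell+1})-\mathsf ER_{\rho_\ell}(q^\ell)\le C\Bigl(e^{-r/2}+\frac{r\rho_\ell}{K_\ell}+\frac{nr^2}\lambda\Bigr)\le Cr\beta.\tag{14}$$

Finally, let $t$ be the estimate of Lemma 3.3 for $q^J$, with $\rho_J=1$ and $K=K_J$. Put

$$\hat g_k=\frac{(t_k)_+}{\sum_l(t_l)_+}.$$

Condition on $q^J$ and write $m$ for its mean under $P_1^n$. Then $\mathsf EL(t)=R_1(q^J)$, and

$$\sum_k|\hat g_k-t_k|=2\sum_k(-t_k)_+.$$

If $m_k>0$, then $(-t_k)_+\le(t_k-m_k)^2/(4m_k)$. If $m_k=0$, then $t_k=0$ almost surely by (9). In both cases (9) gives $\mathsf E(-t_k)_+\le1/(4K_J)\le\beta/2$. By (2),

$$\mathsf EL(\hat g)\le\mathsf ER_1(q^J)+M\beta.\tag{15}$$

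Adding (13), (14), and (15), we obtain

$$\mathsf EL(\hat g)\le R_0(g)+Cr^2\beta\le R_0(g)+Cnr^5/\Lambda.$$

No step of the construction uses the distributions $H_k$. $\square$

*Proof of Theorem 3.2.* A rule may ignore part of its input. We may therefore assume that $n\ge\sqrt\Lambda$ and prove the bound with remainder $C_\varepsilon n/\Lambda$. We may also assume that $n/\Lambda$ is less than a small constant depending on $\varepsilon$, $M$, and $p_{\min}$.

By Lemma 3.1, choose two disjoint groups with $\lambda(B)\ge\Lambda/8$. Put $\rho=Cn/(\varepsilon^2\Lambda)\le1$, where $C$ is large enough for Lemma 3.7 to apply to the second group and rules of size $3n$.

Draw independent uniform $n$-element subsets $I_1,I_2,\dots$ of $\{1,\dots,3n\}$. For $z\in Z^{3n}$, consider the classifiers $g(z_{I_i},\cdot)$, $i\le4^n$. Choose among them by Lemma 3.5, using the first group, the weights $\pi_i=1/(2i^2)$, the value $\eta=n/\Lambda$, and a constant classifier $f$. This defines a random rule $q$ of size $3n$.

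Generate $z\sim P_\rho^{3n}$ from a correctly labelled sample by marking each position independently with probability $\rho$ and redrawing the marked labels. Let $U$ be the number of marks, and let $i^*$ be the first index for which $I_i$ contains no mark. If $U\le n$, a uniform subset avoids the marks with probability

$$\prod_{h=0}^{U-1}\frac{2n-h}{3n-h}\ge2^{-U}.$$

Given such marks, the mean of $i^*$ is at most $2^U$, so the mean of $\log i^*$ is at most $U\log2$. Consider the event $\Omega=\{U\le n,\ i^*\le4^n\}$. Since $\mathsf EU=3\rho n$, we have

$$\mathsf P(\Omega^c)\le3\rho+2^{-n},\qquad\mathsf E\bigl[\chi\{\Omega\}\log(1/\pi_{i^*})\bigr]\le C(1+\rho n),$$

where the first bound uses Markov's inequality twice.

Given the marks and the subsets, on $\Omega$ the sample $z_{I_{i^*}}$ has law $P_0^n$. Use Lemma 3.5 with $i=i^*$ on $\Omega$, and the bound $L\le1$ on $\Omega^c$. Since $1/n\le n/\Lambda$, this gives

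$$\mathsf ER_\rho(q)\le R_0(g)+3\rho+2^{-n}+2\eta+\frac{C(1+\rho n)}{\eta\Lambda}\le R_0(g)+C_\varepsilon\frac n\Lambda.$$

It remains to apply Lemma 3.7 to $q$ and the second group, conditionally on $q$. $\square$

*Proof of Theorem 3.3.* Write $\omega_j=w_j^1$, $a=N^{-1}\sum_j\omega_j$, and $b=1-a$. The matrix $N\Gamma_N$ has determinant $N\sum_j(\omega_j-a)^2$ and trace at most $N$. Hence

$$\sum_j(\omega_j-a)^2\le\Lambda.\tag{16}$$

Fix disjoint unit intervals $E_i^+,E_i^-,F_i^+,F_i^-,O_i$, $i\ge1$. Let $k\ge1$, $0<\gamma\le1/16$, and $\sigma\in\{+,-\}^k$. Define $H_1$ and $H_2$ by the following constant densities on the intervals with $i\le k$, each multiplied by $1/k$.

| | $E_i^{\sigma_i}$ | $E_i^{-\sigma_i}$ | $F_i^{\sigma_i}$ | $F_i^{-\sigma_i}$ | $O_i$ |
|---|---|---|---|---|---|
| $H_1$ | $b\gamma$ | $0$ | $\frac14+b\gamma$ | $\frac14-b\gamma$ | $\frac12-b\gamma$ |
| $H_2$ | $\frac14-a\gamma$ | $\frac14$ | $\frac14-a\gamma$ | $\frac14+a\gamma$ | $a\gamma$ |

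The Bayes classifier assigns $O_i$ and $F_i^{\sigma_i}$ to class 1 and the other three intervals to class 2. A wrong decision on one of the intervals $F_i^\pm$ costs $\gamma/(2k)$.

The rule $g_n$ assigns all the $E_i^\pm$ to class 2. It assigns $F_i^{-s}$ to class 2 if the sample contains an observation of class 1 in $E_i^s$. Everything else is assigned to class 1. This rule does not depend on $a,k,\gamma,\sigma$. Each labelled observation reveals $\sigma_i$ in this way with probability $b\gamma/(2k)\ge\gamma/(8k)$. Therefore

$$R_0(g_n)-L^*\le\frac\gamma2\exp\Bigl(-\frac{n\gamma}{8k}\Bigr).\tag{17}$$

For the mixture, the probabilities that $\xi_j$ falls in $E_i^{\sigma_i}$, $E_i^{-\sigma_i}$, and $F_i^{\pm\sigma_i}$ are $1/k$ times

$$\frac{1-\omega_j}4+\gamma(\omega_j-a),\qquad\frac{1-\omega_j}4,\qquad\frac14\pm\gamma(\omega_j-a),$$

respectively. Each of these four probabilities is at least $1/(32k)$. The probability of $O_i$ does not depend on $\sigma$. Thus changing one sign $\sigma_i$ changes the law of $\xi_j$ by at most $320\gamma^2(\omega_j-a)^2/k$ in $\chi^2$-divergence. Suppose that

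$$640\gamma^2\Lambda\le k.\tag{18}$$

By (16), the Kullback–Leibler divergence between the two laws of the whole sample is then at most $1/2$. By Pinsker's inequality, so is their total variation distance.

We now use Assouad's argument (see [18]). On each interval $F_i^\pm$, the expected fractions of wrong decisions for the two values of $\sigma_i$ sum to at least $1/2$. Averaging over $\sigma$ and summing over the $2k$ intervals, we obtain, for every $\hat g$,

$$\max_\sigma\bigl(\mathsf EL(\hat g)-L^*\bigr)\ge\gamma/4.\tag{19}$$

Choose $0<\kappa\le1/16$ such that $A\exp(-1/(5128\kappa))\le1/4$. Put

$$c_A=\kappa/8,\qquad\gamma=\kappa n/\Lambda,\qquad k=\lceil640\gamma^2\Lambda\rceil.$$

Then (18) holds. Since $\gamma^2\Lambda\ge1$, we have $k\le641\gamma^2\Lambda$, and so $n\gamma/(8k)\ge1/(5128\kappa)$. By (17), $A(R_0(g_n)-L^*)\le\gamma/8$ for every $\sigma$. The assertion follows from (19), because $\gamma/8=c_An/\Lambda$. $\square$

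*Proof of Corollary 3.1.* The first bound is trivial if $\Lambda<\log^5\Lambda$. Otherwise apply Theorem 3.1 with $n=\lceil(\Lambda/\log^5\Lambda)^{1/(1+\alpha)}\rceil$. If $L^\circ=L^*$, apply Theorem 3.2 with $\varepsilon=1$ and $n=\lceil\Lambda^{1/(1+\alpha)}\rceil\ge\sqrt\Lambda$.

Let $\mathcal H_\alpha$ consist of all pairs in the table with $a\in[1/4,3/4]$, $b=1-a$, $0<\gamma\le1/16$, and $k=\lceil\gamma^{1-1/\alpha}\rceil$. By (17),

$$R_0(g_n)-L^*\le\gamma\exp(-n\gamma^{1/\alpha}/16)\le(16/n)^\alpha$$

on this family. The value $\gamma=\min\{1/16,(640\Lambda)^{-\alpha/(1+\alpha)}\}$ satisfies (18), so (19) gives the lower bound. $\square$

*Remark 3.1.* For $\rho<1$, the law $P_\rho$ has the same Bayes classifier as $P_0$, and its excess errors are those of $P_0$ multiplied by $1-\rho$. If the guarantee for a rule also covers $P_{1/2}$, then Lemma 3.7 with $n$ of order $\Lambda$ transfers its rate without loss. This is typical of models defined by smoothness and margin conditions. The loss in Corollary 3.1 comes from information carried by labels that are impossible, or nearly so, in some region.

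*Remark 3.2.* Suppose that $N$ independent observations from $P_0$ have their labels corrupted by a fixed known invertible stochastic matrix. Given the corrupted labels, the characteristics form a sample (1) whose concentration vectors take $M$ linearly independent values. Then $\Lambda$ is of order $N$, except on an event of exponentially small probability. By Theorem 3.1, any rule of size $n$ can be imitated within $\varepsilon\le1/2$ from $O\bigl((n/\varepsilon)\log^5(n/\varepsilon)\bigr)$ observations with corrupted labels, where the constant also depends on the matrix.

## 4. CONCLUDING REMARKS

Any bound on the expected error of a method for labelled data now gives a bound for mixtures with varying concentrations, without a new analysis of the method. For the excess over the Bayes error and $n\gg\sqrt\Lambda$, the worst-case price is of exact order $n/\Lambda$. For the comparison with leading constant one, the price in this range is determined up to a power of $\log\Lambda$. We do not know whether some logarithm is necessary there.

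The results concern the information in the sample. The construction evaluates the original rule exponentially many times, and we make no claim of computational efficiency. The resulting classifier also need not have the form of the original one. In particular, it competes with the best linear index but may not itself be a function of one index.
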